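# CONVERGENCE OF FACIAL PSEUDOCONTRACTIONS, EXACT RELAXATION CONDITIONS, AND APPLICATIONS TO MULTISPLITTING FOR SINGULAR M-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Su and Bhaya for nonstationary iterations on $\mathbb R^n$ requires a pseudocontractive limit operator. It is extended here to a larger class, the facial pseudocontractions. In every norm, this class contains each averaged nonexpansive operator whose fixed point set is the solution set. Consequently, relaxed iterations drawn from a compact family of nonexpansive operators with the same nonempty fixed point set need no contractivity assumption. We determine exactly which sequences of relaxation parameters give convergence to a fixed point for all norms and all such families, both for nonlinear operators and for matrices. The two conditions depend on $n$ and differ for $n\ge2$. The results are applied to relaxed two-stage multisplitting and, with bounded delays, to asynchronous multisplitting for singular M-matrices $A$, possibly reducible, such that $Av\ge0$ for some positive vector $v$.

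**Key words.** pseudocontractions, nonexpansive operators, faces of the unit ball, Krasnosel'skiĭ–Mann iteration, multisplitting, singular M-matrices

**AMS subject classifications.** 47H09, 47J26, 65F10, 65Y05

## 1. Introduction

Two-stage and asynchronous methods for a singular linear system apply a different operator at each step. None of these operators is a strict contraction, since each fixes every solution, so some substitute is needed to prove convergence. Elsner, Koltracht, and Neumann [10] and Bru, Elsner, and Neumann [5] used paracontractivity. Su and Bhaya [16, Theorem 2.3] considered operators that do not increase the distance to any point of the solution set $X^*$. They proved convergence when a subsequence of the operators tends to a Lipschitz continuous *pseudocontraction*, which strictly decreases the distance to $X^*$. Wu [18] showed that for stochastic matrices in the infinity norm this is the scrambling property.

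A basic test for such a theory is the relaxed iteration
$$x(k+1)=(1-\omega_k)x(k)+\omega_kT_kx(k),\qquad 0\le\omega_k\le1, \tag{1.1}$$
where the $T_k$ are nonexpansive and have fixed point set $X^*$. In a strictly convex norm, relaxation produces paracontractions, and in Hilbert space there is an extensive theory of operator sequences; see Cegielski, Reich, and Zalas [6]. In an arbitrary norm on $\mathbb R^n$, the stationary case $T_k=T$ is settled. Ishikawa [12] proved convergence if $\sum\omega_k=\infty$ and $\sup\omega_k<1$, and the estimate of Cominetti, Soto, and Vaisman [8] weakens this to
$$\sum_k\omega_k(1-\omega_k)=\infty. \tag{1.2}$$
Bravo, Cominetti, and Pavez-Signé [3] treated sequences $T_k$ that converge to one operator. We know of no corresponding result in an arbitrary norm for operators that neither converge nor commute.

In this paper, an operator is allowed to preserve the distance to $X^*$, provided that it then moves the iterate to a larger face of a ball centered in $X^*$. Section 2 proves a convergence theorem for such operators that contains the theorem of Su and Bhaya. It also shows that averaged nonexpansive operators with fixed point set $X^*$ always have the new property.

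In section 3 we find the necessary and sufficient conditions on $\{\omega_k\}$ for (1.1) to converge to a point of $X^*$ for all norms on $\mathbb R^n$ and all compact families of such operators $T_k$. Ishikawa's condition remains sufficient, but (1.2) does not. For example, let $\omega_k=1-(k+2)^{-\sigma}$ with $\sigma>0$, and let $n\ge2$. Then (1.2) holds for $\sigma\le1$. Convergence is guaranteed for families of matrices exactly when $\sigma\le1/n$, and for nonlinear families it is guaranteed for no $\sigma$.

Sections 4 and 5 treat singular M-matrices. They replace the irreducibility assumption of [16] by a weaker one and give necessary conditions as well as sufficient ones.

## 2. Facial pseudocontractions and a general convergence theorem

Fix a norm on $\mathbb R^n$ and a nonempty closed set $X^*$, not necessarily convex. Write $\operatorname{dist}(x)=\min_{z\in X^*}\|x-z\|$, and call any minimizer a *projection vector* of $x$. An operator $T$ on $\mathbb R^n$ is

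- *quasi-nonexpansive* if $\|Tx-z\|\le\|x-z\|$ for all $x$ and all $z\in X^*$ (such operators are called nonexpansive in [16]);
- *pseudocontractive* if, in addition, $\operatorname{dist}(Tx)<\operatorname{dist}(x)$ for all $x\notin X^*$;
- *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$;
- *consistent* if its fixed point set is $X^*$.

Convergence and compactness of operators refer to uniform convergence on bounded sets. The vector of ones is $e$, and the coordinate vectors are $e_1,\dots,e_n$.

Let $U$ be the closed unit ball. A nonempty convex set $F\subset U$ is a *face* if $tp+(1-t)q\in F$, with $p,q\in U$ and $0<t<1$, implies $p,q\in F$. We use the following facts [15, section 18]. Faces are compact. The faces other than $U$, called *proper*, lie in the unit sphere. Each $p\in U$ is in the relative interior of exactly one face, which is the smallest face containing $p$. A strict inclusion of faces raises the dimension.

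The *height* $h$ of the norm is the largest number of members in a chain of proper faces. Thus $1\le h\le n$, with $h=1$ for strictly convex norms and $h=n$ for polyhedral ones. For $\|y-z\|\le r$, let $F_{z,r}(y)$ be the smallest face containing $(y-z)/r$.

A continuous quasi-nonexpansive operator $H$ is a *facial pseudocontraction* if, whenever $\operatorname{dist}(Hx)=\operatorname{dist}(x)=r>0$ and $z$ is a projection vector of $x$,
$$F_{z,r}(x)\subsetneq F_{z,r}(Hx). \tag{2.1}$$
In this situation the face $F_{z,r}(x)$ is called *critical* for $H$. The *order* of a family $\mathcal K$ of facial pseudocontractions is the least $m\ge1$ such that there is no chain of $m$ faces, each critical for some member of $\mathcal K$.

In (2.1) we have $\|Hx-z\|=r$, so every critical face is strictly contained in a proper face. Hence *the order never exceeds $h$*. The families of order 1 are exactly the families of continuous pseudocontractions.

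*Example 1.* Take the infinity norm on $\mathbb R^4$, $X^*=\operatorname{span}(e)$, and $H=(I+Q)/2$, where $Qx=(x_4,x_1,x_2,x_3)^T$. Then $H$ maps $(1,1,-1,-1)^T$ to $(0,1,0,-1)^T$. Both vectors are at distance 1 from $X^*$, so $H$ is not pseudocontractive. The face, however, has grown from a vertex of the cube to a square.

The following lemma shows that such growth is unavoidable. The link between invariant faces and nonuniqueness of fixed points appears, for polyhedral norms, in Lins [13], and the action of matrices on a face lattice is used in [7]. For use in section 5 we allow several arguments: a map $\Phi:(\mathbb R^n)^s\to\mathbb R^n$ is nonexpansive if
$$\|\Phi(x_1,\dots,x_s)-\Phi(y_1,\dots,y_s)\|\le\max_i\|x_i-y_i\|.$$

**LEMMA 2.1.** *Let $F$ be a proper face, $r>0$, and $F_{z,r}(x_i)=F$ for $i=1,\dots,s$. For all sufficiently small $t>0$, the compact convex set $C_t=z+trF$ has the following properties.*

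(i) *$\|x_i-y\|\le(1-t)r$ for all $y\in C_t$ and all $i$.*

(ii) *Every nonexpansive $\Phi$ with $\Phi(z,\dots,z)=z$ and $\Phi(x_1,\dots,x_s)\in z+rF$ maps $C_t^s$ into $C_t$.*

*Proof.* We may assume $z=0$ and $r=1$. Since $x_i$ is in the relative interior of the bounded set $F$, for small $t$ we have
$$\frac{x_i-tp}{1-t}=x_i+\frac{t}{1-t}(x_i-p)\in F\qquad\text{for all }p\in F.$$
This proves (i). Let $a=\Phi(x_1,\dots,x_s)$ and $b=\Phi(y_1,\dots,y_s)$, where $y_i\in tF$. Then $\|b\|\le t$, and (i) gives $\|a-b\|\le1-t$. Therefore
$$a=t\,\frac bt+(1-t)\,\frac{a-b}{1-t}$$
writes $a\in F$ as a convex combination of two points of $U$. Hence $b/t\in F$. ∎

**PROPOSITION 2.2.** *If $T$ is nonexpansive and consistent and $0<\lambda<1$, then the averaged operator $H=(1-\lambda)I+\lambda T$ is a facial pseudocontraction.*

*Proof.* Clearly $H$ is continuous and quasi-nonexpansive. Let $x,z,r$ be as in the definition, and let $F=F_{z,r}(Hx)$, a proper face. Both $x$ and $Tx$ lie in $z+rU$, so both lie in $z+rF$. Thus $F_{z,r}(x)\subset F$.

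Suppose that equality holds. By Lemma 2.1, $T$ maps some $C_t$ into itself, and by Brouwer's theorem it has a fixed point there. This point belongs to $X^*$ and is within $(1-t)r$ of $x$, contradicting $\operatorname{dist}(x)=r$. ∎

**PROPOSITION 2.3.** *A product of $m$ members of a family of order at most $m$ is pseudocontractive. In particular, in any norm, a product of $h$ consistent averaged nonexpansive operators is pseudocontractive.*

*Proof.* Otherwise there are $x_0$ and $x_i=H_ix_{i-1}$, $1\le i\le m$, all at the same distance $r>0$ from $X^*$. A projection vector $z$ of $x_0$ is then a projection vector of every $x_i$. By (2.1), the faces $F_{z,r}(x_0),\dots,F_{z,r}(x_{m-1})$ form a chain of $m$ critical faces, which is impossible. ∎

This extends to all norms and to nonlinear operators the principle behind [16, Proposition 3.3], which concerns certain stochastic matrices with positive diagonals.

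We now consider the iteration
$$x(k+1)=\alpha_kx(k)+\beta_kH_kx(k)+\gamma_kR_kx(k), \tag{2.2}$$
where $\alpha_k,\beta_k,\gamma_k\ge0$ have sum 1 and $H_k,R_k$ are quasi-nonexpansive. Nothing more will be assumed about $R_k$. Set $v_0(k)=1$ and, for $i\ge1$,
$$v_i(0)=0,\qquad v_i(k+1)=\alpha_kv_i(k)+\beta_kv_{i-1}(k). \tag{2.3}$$
Induction on $k$ gives $1=v_0(k)\ge v_1(k)\ge\dots\ge0$.

To interpret these numbers, suppose that step $j$ selects $I$, $H_j$, or $R_j$ independently with probabilities $\alpha_j,\beta_j,\gamma_j$, and discard the identities. Then $v_i(k)$ is the probability that the list formed before step $k$ ends with at least $i$ operators of type $H$.

**THEOREM 2.4.** *Let $\mathcal K$ be a family of facial pseudocontractions of order at most $m$. Suppose that every subsequence of $\{H_k\}$ has a further subsequence converging to a member of $\mathcal K$. If*
$$\sum_{k:\ v_{m-1}(k)\ge c}\beta_k=\infty\qquad\text{for some }c>0, \tag{2.4}$$
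*then, for every $x(0)$, the iteration (2.2) converges to a point of $X^*$.*

*Proof.* For each $z\in X^*$, the sequence $\|x(k)-z\|$ is nonincreasing; let $L(z)$ be its limit. The iterates are bounded, and every cluster point $\xi$ satisfies
$$\|\xi-z\|=L(z)\qquad\text{for all }z\in X^*. \tag{2.5}$$
All cluster points therefore have the same distance $r$ from $X^*$ and the same projection vectors. If $r=0$, a cluster point $\xi$ lies in $X^*$, and $L(\xi)=0$ proves convergence. Suppose that $r>0$. Fix a common projection vector $z_0$ and write $F[y]=F_{z_0,r}(y)$. Below, critical means critical for some member of $\mathcal K$.

*Claim.* If $k_\nu\to\infty$, $x(k_\nu)\to\xi$, and $\inf_\nu v_i(k_\nu)>0$, then there is a chain of $i$ critical faces, all strictly contained in $F[\xi]$.

We use induction on $i$, the case $i=0$ being trivial. Let $i\ge1$ and $v_i(k_\nu)\ge3a>0$. Since $\sum\beta_k=\infty$ and $\alpha_k\le1-\beta_k$, we may pass to a subsequence such that
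$$k_\nu>\nu,\qquad \pi_\nu:=\prod_{l=\nu}^{k_\nu-1}\alpha_l\le a.$$
Fix $\nu$. For $\nu\le j<k_\nu$ put $w_j=\prod_{l=j+1}^{k_\nu-1}\alpha_l$. Expanding (2.3) and (2.2) gives
$$v_i(k_\nu)=\pi_\nu v_i(\nu)+\sum_jw_j\beta_jv_{i-1}(j), \tag{2.6}$$
$$x(k_\nu)=\pi_\nu x(\nu)+\sum_jw_j\beta_jH_jx(j)+\sum_jw_j\gamma_jR_jx(j). \tag{2.7}$$
The right side of (2.7) is a convex combination. For every $z\in X^*$, each of its points is within $\|x(\nu)-z\|$ of $z$.

Let $J=\{j:\nu\le j<k_\nu,\ v_{i-1}(j)\ge a\}$. By (2.6), $\sum_{j\in J}w_j\beta_j\ge a$. By Carathéodory's theorem, the weighted mean of the points $H_jx(j)$, $j\in J$, is a convex combination of at most $n+1$ of them. One of these has coefficient at least $1/(n+1)$. With $t=a/(n+1)$, we thus obtain $j_\nu\in J$ such that
$$x(k_\nu)=tH_{j_\nu}x(j_\nu)+(1-t)y_\nu,$$
where $y_\nu$ is a convex combination of the points in (2.7).

We have $j_\nu\ge\nu\to\infty$. Along a subsequence, $x(j_\nu)\to\xi'$, $y_\nu\to y$, and $H_{j_\nu}\to H\in\mathcal K$. Since $H$ is continuous,
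$$\xi=tH\xi'+(1-t)y,\qquad \|H\xi'-z\|\le L(z),\quad\|y-z\|\le L(z)\quad(z\in X^*).$$
By (2.5), this forces $\|H\xi'-z\|=L(z)$ for all $z\in X^*$. Hence $\operatorname{dist}(H\xi')=r=\operatorname{dist}(\xi')$. So $F[\xi']$ is critical, and
$$F[\xi']\subsetneq F[H\xi']\subset F[\xi].$$
The induction hypothesis applies to $\xi'$, because $v_{i-1}(j_\nu)\ge a$. Adding $F[\xi']$ to the resulting chain proves the claim.

Now choose a dense sequence $z_1,z_2,\dots$ in $X^*$, with repetitions allowed, and define the continuous convex function
$$\psi(x)=\sum_{l\ge1}\frac{2^{-l}}{1+\|z_l\|}\,\|x-z_l\|.$$
Let $\delta_k=\psi(x(k))-\psi(H_kx(k))\ge0$. Convexity gives $\psi(x(k+1))\le\psi(x(k))-\beta_k\delta_k$, so $\sum\beta_k\delta_k<\infty$. By (2.4) there are $k_\nu\to\infty$ with $v_{m-1}(k_\nu)\ge c$ and $\delta_{k_\nu}\to0$. We may assume that $x(k_\nu)\to\xi$ and $H_{k_\nu}\to H\in\mathcal K$.

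Then $\psi(H\xi)=\psi(\xi)$. As $H$ is quasi-nonexpansive, $\|H\xi-z_l\|=\|\xi-z_l\|$ for every $l$, and hence $\operatorname{dist}(H\xi)=r$. Thus $F[\xi]$ is critical. Together with the claim for $i=m-1$, this gives a chain of $m$ critical faces, a contradiction. ∎

*Remark.* Theorem 2.3 of [16] is a special case with $m=1$. There $x(k+1)=T_kx(k)$, and $T_{k_i}$ tends to a Lipschitz continuous pseudocontraction $T$. Take $\mathcal K=\{T\}$ and $R_k=T_k$. Put $\beta_k=1$, $H_k=T_k$ on the subsequence, and $\gamma_k=1$, $H_k=T$ elsewhere. Since $v_0=1$, condition (2.4) holds.

For matrices, (2.4) can be weakened and a rate obtained.

**THEOREM 2.5.** *Let $X^*$ be a subspace, and let the $H_k$ belong to a compact set $\mathcal K$ of quasi-nonexpansive matrices such that every product of $m$ members is pseudocontractive. There is $\theta>0$, depending only on $\mathcal K$, $m$, and the norm, such that the iterates (2.2) satisfy*
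$$\operatorname{dist}(x(k))\le\exp\Big(-\theta\sum_{j<k}\beta_jv_{m-1}(j)\Big)\operatorname{dist}(x(0)).$$
*If the series diverges, then $x(k)$ converges to a point of $X^*$.*

*Proof.* Let $N_i(x)$ be the maximum of $\operatorname{dist}(Sx)$ over all products $S$ of $i$ members of $\mathcal K$, with $N_0=\operatorname{dist}$. These are seminorms, $N_i\le N_0$, and $N_i(Hx)\le N_{i+1}(x)$ for $H\in\mathcal K$. Compactness of $\mathcal K$ and of the unit sphere of $\mathbb R^n/X^*$ gives $\rho\in[0,1)$ with $N_m\le\rho N_0$.

Put $a_i(k)=N_{m-i}(x(k))$. Then $a_0(k)\le\rho a_m(k)$ and
$$a_i(k+1)\le\alpha_ka_i(k)+\beta_ka_{i-1}(k)+\gamma_ka_m(k),\qquad1\le i\le m. \tag{2.8}$$
Let $\theta=(1-\rho)/m$, $\mu_0=a_m(0)$, and $\mu_{k+1}=(1-\theta\beta_kv_{m-1}(k))\mu_k$. We show by induction on $k$ that
$$a_i(k)\le\mu_k\big[1-(m-i)\theta v_i(k)\big],\qquad0\le i\le m. \tag{2.9}$$
For each $k$, the case $i=0$ follows from the case $i=m$, since $\rho=1-m\theta$. So let $i\ge1$. The case $k=0$ is clear. If (2.9) holds at step $k$, then (2.8), (2.3), and $v_{i-1}\ge v_{m-1}$ give
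$$
\begin{aligned}
a_i(k+1)&\le\mu_k\big[1-(m-i)\theta v_i(k+1)-\theta\beta_kv_{i-1}(k)\big]\\
&\le\mu_{k+1}\big[1-(m-i)\theta v_i(k+1)\big].
\end{aligned}
$$
This proves (2.9), and $i=m$ gives the estimate. If the series diverges, then $\operatorname{dist}(x(k))\to0$, and convergence follows as in the first paragraph of the preceding proof. ∎

## 3. Exact conditions on the relaxation parameters

Given $\omega_k\in[0,1]$, let $u_0(k)=1$ and
$$u_i(k)=\sum_{0\le j_1<\dots<j_i<k}\omega_{j_1}\cdots\omega_{j_i}\prod_{j=j_1}^{k-1}(1-\omega_j),\qquad i\ge1.$$
Equivalently, $u_i(0)=0$ and
$$u_i(k+1)=(1-\omega_k)\big(u_i(k)+\omega_ku_{i-1}(k)\big). \tag{3.1}$$
This is an instance of (2.3), so $1\ge u_1(k)\ge u_2(k)\ge\cdots$. Consider the conditions
$$\sum_{k:\ u_{m-1}(k)\ge c}\omega_k(1-\omega_k)=\infty\quad\text{for some }c>0, \tag{$\mathrm N_m$}$$
$$\sum_k\omega_k(1-\omega_k)\,u_{m-1}(k)=\infty. \tag{$\mathrm L_m$}$$
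The first implies the second. Both reduce to (1.2) for $m=1$ and become stronger as $m$ grows.

**PROPOSITION 3.1.**

(i) *If $\sup\omega_k<1$, then $(\mathrm N_m)$ and $(\mathrm L_m)$ are both equivalent to $\sum\omega_k=\infty$.*

(ii) *If $\inf\omega_k>0$, then $(\mathrm L_m)$ is equivalent to $\sum_k\prod_{j=k}^{k+m-1}(1-\omega_j)=\infty$.*

(iii) *If $\omega_k\to1$ and $m\ge2$, then $(\mathrm N_m)$ fails.*

*Proof.* (i) Each condition implies $\sum\omega_k=\infty$. Conversely, let $\omega_k\le1-\varepsilon$ and $\sum\omega_k=\infty$. The inequality $u_i(k+1)\ge(1-\omega_k)u_i(k)+\omega_k\varepsilon u_{i-1}(k)$ gives $\liminf u_i\ge\varepsilon\liminf u_{i-1}$. So $\liminf u_{m-1}>0$, and $(\mathrm N_m)$ holds.

(ii) Let $\omega_k\ge\varepsilon>0$ and $P_k=\prod_{j=k}^{k+m-1}(1-\omega_j)$. The series in $(\mathrm L_m)$ equals
$$\sum_{j_1<\dots<j_m}\omega_{j_1}\cdots\omega_{j_m}\prod_{j=j_1}^{j_m}(1-\omega_j).$$
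The term with consecutive indices starting at $k$ is at least $\varepsilon^mP_k$. There are at most $(s+1)^m$ terms with $j_1=k$ and $j_m=k+m-1+s$, each at most $(1-\varepsilon)^sP_k$. Sum over $s$ and $k$.

(iii) We have $u_{m-1}(k+1)\le u_1(k+1)\le1-\omega_k^2\to0$. ∎

**THEOREM 3.2.** *Let the $T_k$ belong to a compact family of nonexpansive consistent operators, in a norm of height $h$.*

(i) *If $(\mathrm N_h)$ holds, then (1.1) converges to a point of $X^*$ for every $x(0)$.*

(ii) *If the family consists of matrices and $X^*$ has codimension $d\ge1$, then $(\mathrm L_m)$ with $m=\min(h,d)$ suffices.*

*Proof.* Write (1.1) in the form (2.2) with
$$H_k=\tfrac12(I+T_k),\quad R_k=T_k,\quad \alpha_k=(1-\omega_k)^2,\quad\beta_k=2\omega_k(1-\omega_k),\quad\gamma_k=\omega_k^2.$$
Since $v_{i-1}\ge v_i$, we have $v_i(k+1)\ge(1-\omega_k)(v_i(k)+\omega_kv_{i-1}(k))$. Comparison with (3.1) gives $v_i(k)\ge u_i(k)$. Part (i) now follows from Proposition 2.2 and Theorem 2.4.

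For (ii), each matrix $T$ of the family induces a nonexpansive map on $\mathbb R^n/X^*$, normed by $\operatorname{dist}$. Its only fixed point is zero. Indeed, if $Tx-x=z\in X^*$, then $T^kx=x+kz$ is bounded, so $z=0$ and $x\in X^*$. Apply Proposition 2.3 both in $\mathbb R^n$ and in the quotient, whose height is at most $d$. Every product of $m$ matrices $(I+T)/2$ is then pseudocontractive, and Theorem 2.5 applies. ∎

*Remark.* Compactness cannot simply be omitted, as $T_k=(1-2^{-k-1})I$ and $X^*=\{0\}$ show. Note also that if $\omega_k\to0$, the only limit of the iteration operators is the identity, so the hypothesis of [16, Theorem 2.3] fails unless $X^*=\mathbb R^n$.

**THEOREM 3.3.** *Fix $n\ge1$ and a sequence $\omega_k\in[0,1]$.*

(i) *Condition $(\mathrm N_n)$ holds if and only if (1.1) converges to a point of $X^*$ for every norm on $\mathbb R^n$, every $X^*$, every sequence $T_k$ from a compact family of nonexpansive consistent operators, and every $x(0)$.*

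(ii) *Condition $(\mathrm L_n)$ holds if and only if the same is true for families of matrices.*

*When a condition fails, there is a counterexample with the 1-norm, $X^*=\{0\}$, and a finite family.*

*Proof.* Sufficiency is contained in Theorem 3.2. For necessity we use the 1-norm and $X^*=\{0\}$. We construct a sequence of unit vectors, and then operators whose iterates follow it up to isometries.

Let $Q$ be the cyclic shift, with $Qe_i=e_{i+1}$ for $i<n$ and $Qe_n=e_1$. Define probability vectors by $p(0)=e_1$ and
$$p(k+1)=\begin{cases}(1-\omega_k)p(k)+\omega_kQp(k),&\omega_k<1/2,\\ (1-\omega_k)Qp(k)+\omega_ke_1,&\omega_k\ge1/2.\end{cases}$$
Let $t_i(k)=p_{i+1}(k)+\dots+p_n(k)$, so that $t_0=1$. For $1\le i\le n-1$, both cases give
$$t_i(k+1)\le(1-\omega_k)\big(t_i(k)+2\omega_kt_{i-1}(k)\big).$$
By (3.1), $t_i(k)\le2^iu_i(k)$. We shall use
$$b_k:=p_n(k)\le2^{n-1}u_{n-1}(k),\qquad \eta_k:=\min(\omega_k,1-\omega_k)\le2\omega_k(1-\omega_k). \tag{3.2}$$

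Let $g:\mathbb R\to\mathbb R$, to be chosen below, be odd, nondecreasing, 1-Lipschitz, and positive on $(0,\infty)$. The operator $Gx=x-g(x_n)e_n$ is nonexpansive, and $\|Gx\|_1=\|x\|_1-|g(x_n)|$. At step $k$ we select an operator $S_k$ and a signed permutation matrix $V_k$ from the following table.

| Move | Case | $S_k$ | $V_k$ |
|---|---|---|---|
| linear | $\omega_k<1/2$ | $Q(I-e_ne_n^T)$ | $I$ |
| linear | $\omega_k\ge1/2$ | $-e_ne^T$ | $Q(I-2e_ne_n^T)$ |
| nonlinear | $\omega_k<1/2$ | $QG$ | $I$ |
| nonlinear | $\omega_k\ge1/2$ | $e_ne^TG$ | $Q$ |

All four operators $S_k$ are nonexpansive, and their only fixed point is 0. For the first two, 1 is not an eigenvalue. For the last two, a fixed point satisfies $\|x\|_1\le\|Gx\|_1$, so $x_n=0$ and $Gx=x$. It is then a multiple of $e$ or of $e_n$, respectively, and hence zero.

Define the defect
$$\varepsilon_k=\big\|V_k\big[(1-\omega_k)p(k)+\omega_kS_kp(k)\big]-p(k+1)\big\|_1.$$
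In the four rows it equals $\eta_kb_k$, $2\eta_kb_k$, $\omega_kg(b_k)$, and $\omega_kg(b_k)$, respectively.

If $(\mathrm L_n)$ fails, use only linear moves. Then $\sum\varepsilon_k<\infty$ by (3.2).

If $(\mathrm N_n)$ fails, let $K_l=\{k:2^{-l-1}<b_k\le2^{-l}\}$ for $l\ge0$. By (3.2), $\sum_{k\in K_l}\eta_k<\infty$. By dominated convergence we can choose $1\ge\delta_0\ge\delta_1\ge\cdots$, all positive, such that
$$\sum_{k\in K_l}\min(2\eta_k,\delta_l)\le2^{-l}.$$
Let $g$ be the continuous odd function with slope $\delta_l$ on $(2^{-l-1},2^{-l})$ and slope 0 on $(1,\infty)$. Then $g(b_k)\le\delta_l$ for $k\in K_l$. At each step use the move with the smaller defect. Steps with $b_k=0$ have no defect, so again $\sum\varepsilon_k<\infty$.

In either case choose $k_0$ with $\sum_{k\ge k_0}\varepsilon_k\le1/2$, and let
$$y(k_0)=p(k_0),\qquad y(k+1)=V_k\big[(1-\omega_k)y(k)+\omega_kS_ky(k)\big].$$
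Each step is nonexpansive, so $\|y(k)-p(k)\|_1\le1/2$ and $\|y(k)\|_1\ge1/2$ for $k\ge k_0$.

Put $W_{k_0}=I$, $W_{k+1}=V_kW_k$, and $T_k=W_k^{-1}S_kW_k$. Then $x(k)=W_k^{-1}y(k)$ satisfies (1.1) for $k\ge k_0$. The $W_k$ are signed permutation matrices, so the $T_k$ form a finite family of nonexpansive consistent operators. For $k<k_0$ take $T_k=I/2$, and choose the multiple $x(0)$ of $p(k_0)$ for which $x(k_0)=p(k_0)$. The resulting iterates do not tend to 0. ∎

When $\inf\omega_k>0$, condition $(\mathrm L_n)$ is necessary in every polyhedral norm. The proof uses the classical construction of a Petrie polygon; cf. [9].

**PROPOSITION 3.4.** *Let the norm on $\mathbb R^n$ be polyhedral, let $X^*=\{0\}$ and $\inf\omega_k>0$, and suppose that $(\mathrm L_n)$ fails. Then (1.1) fails to converge to 0 for some $x(0)$ and some sequence $T_k$ from a finite family of nonexpansive consistent matrices. Each $T_k$ can be taken to be $I/2$ or a map $x\mapsto f(x)w$, where $w$ is a vertex of $U$ and the linear functional $f$ equals 1 on a facet.*

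*Proof.* Here we count $\emptyset$ as a face of dimension $-1$. Exactly two faces of a polytope lie strictly between two nested faces whose dimensions differ by 2 [19, Theorem 2.7].

Let $\emptyset=F^{-1}\subset F^0\subset\dots\subset F^{n-1}$ be a flag, that is, a chain of faces with $\dim F^i=i$. Set $G^n=U$. For $i=n-1,\dots,0$, suppose that $G^{i+1}\cap F^{n-1}=F^i$, and let $G^i$ be the face other than $F^i$ lying strictly between $F^{i-1}$ and $G^{i+1}$. Then
$$G^i\cap F^{n-1}=G^i\cap F^i=F^{i-1},$$
so the construction continues. It yields a new flag with $F^{i-1}\subset G^i$ and $G^0\cap F^{n-1}=\emptyset$.

Repeat this operation. Let $w_k$ be the vertex of the $k$th flag, and let $f_k$ be the functional equal to 1 on its facet. Then $|f_k|\le1$ on $U$ and, for $k\ge n$,
$$f_k(w_k)=\dots=f_k(w_{k-n+1})=1,\qquad f_k(w_{k+1})<1.$$
Hence $T_kx=f_k(x)w_{k+1}$ is nonexpansive and consistent.

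Let $p(0)=w_0$ and $p(k+1)=(1-\omega_k)p(k)+\omega_kw_{k+1}$. For $k\ge n$, the vector $p(k)$ is a convex combination of $w_k,\dots,w_{k-n+1}$ and $p(k-n)\in U$. The last of these has weight $\pi_k=\prod_{j=k-n}^{k-1}(1-\omega_j)$. Thus
$$f_k(p(k))\ge1-2\pi_k,\qquad\|T_kp(k)-w_{k+1}\|\le2\pi_k.$$
By Proposition 3.1(ii), there is $k_0\ge n$ with $\sum_{k\ge k_0}\pi_k\le1/8$. Replace $T_k$ by $I/2$ for $k<k_0$, and choose $x(0)$ so that $x(k_0)=p(k_0)$. For $k\ge k_0$ we get $\|x(k)-p(k)\|\le1/4$, and therefore $\|x(k)\|\ge1/2$. ∎

## 4. Weak regular splittings and two-stage multisplitting iterative methods

A singular M-matrix has the form $A=\rho(B)I-B$, where $B\ge0$ and $\rho(B)$ is its spectral radius. A splitting $A=M-N$ is *weak regular* if $M^{-1}\ge0$ and its iteration matrix $M^{-1}N$ is nonnegative. We treat $Ax=0$, since a solvable system $Ax=b$ reduces to it by translation.

*Assumption.* $A$ is a nonzero singular M-matrix with $Ae\ge0$. In statements about $A$, we use the infinity norm and $X^*=\ker A$.

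*Remark.* If $Av\ge0$ for some positive vector $v$, the similarity transformation by $\operatorname{diag}(v)$ gives $Ae\ge0$ and preserves weak regularity. This covers many reducible matrices and all irreducible ones. An irreducible singular M-matrix has rank $n-1$ and positive left and right null vectors [1]; for it, $Ae\ge0$ forces $Ae=0$.

**THEOREM 4.1.** *Let $d=\operatorname{rank}A$.*

(i) *If the $T_k$ belong to a compact set of iteration matrices of weak regular splittings of $A$ and $(\mathrm L_d)$ holds, then (1.1) converges to a solution of $Ax=0$ for every $x(0)$.*

(ii) *Let $A$ be irreducible and $\inf\omega_k>0$. Then the convergence in (i) holds for all such sequences $T_k$ if and only if*
$$\sum_k\ \prod_{j=k}^{k+n-2}(1-\omega_j)=\infty. \tag{4.1}$$

*Proof.* An iteration matrix $T=I-M^{-1}A$ is consistent and nonnegative, and $Te\le e$. So $\|T\|_\infty\le1$, and Theorem 3.2 gives (i). By Proposition 3.1, condition (4.1) is equivalent to $(\mathrm L_{n-1})$, which proves sufficiency in (ii).

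Suppose that (4.1) fails. Apply Proposition 3.4 to $\mathbb R^n/\operatorname{span}(e)$ with the norm $\max_ix_i-\min_ix_i$. The unit ball is the image of $[0,1]^n$ and is defined by the inequalities $x_a-x_b\le1$. Each vertex is therefore represented by a 0–1 vector $w$, and each facet functional has the form $x_a-x_b$. The maps of Proposition 3.4 are thus induced by the stochastic matrices
$$\tfrac12\big(I+ee^T/n\big)\qquad\text{and}\qquad x\mapsto x_be+(x_a-x_b)w.$$
These have fixed point set $\operatorname{span}(e)$, and the resulting iterates do not approach $\ker A$.

It remains to show that every stochastic matrix $T$ with fixed point set $\operatorname{span}(e)$ comes from a weak regular splitting of $A$. Since $\ker(I-T)=\ker A$, there is a matrix $C$ with $I-T=CA$. Let $y^TA=0$ with $y$ positive, and take $s$ so large that $B=C+sey^T$ is positive. Then $BA=I-T$.

The range of $B$ contains that of $I-T$, which is the hyperplane $\{x:q^Tx=0\}$, where $q$ is the stationary probability vector of $T$. Since $q^TB\ne0$, the range of $B$ is larger than this hyperplane, so $B$ is nonsingular. Take $M=B^{-1}$ and $N=M-A$. ∎

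*Remark.* Sufficiency in (ii) can also be derived from the theory of scrambling matrices [11, 18]. The new point in (ii) is that (4.1) cannot be weakened for any irreducible $A$.

We turn to the nonstationary two-stage multisplitting method of [14]. Let $A=M-N$ and $M=F_l-G_l$, $l=1,\dots,p$, be weak regular splittings. Let $E_l\ge0$ be diagonal matrices with $\sum_lE_l=I$, and put $Z_l=F_l^{-1}G_l$. If splitting $l$ performs $q(l,k)\ge1$ inner steps during outer step $k$, the iteration matrix is
$$T_k=\sum_{l=1}^pE_l\Big[Z_l^{q(l,k)}+\big(I+Z_l+\dots+Z_l^{q(l,k)-1}\big)F_l^{-1}N\Big]. \tag{4.2}$$

**THEOREM 4.2.** *Suppose that $F_l^{-1}N\ge0$ for all $l$, and let the numbers $q(l,k)\ge1$ and the vector $x(0)$ be arbitrary.*

(i) *If $(\mathrm L_d)$ holds with $d=\operatorname{rank}A$, then (1.1) with the matrices (4.2) converges to a solution of $Ax=0$.*

(ii) *If $M^{-1}N$ and all $Z_l$ have positive diagonals, the same is true of $x(k+1)=T_kx(k)$.*

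*Proof.* From $F_l^{-1}=(I-Z_l)M^{-1}$ we obtain
$$(I-Z_l^q)M^{-1}=(I+Z_l+\dots+Z_l^{q-1})F_l^{-1}\ge0.$$
Hence $T_k=I-(I-Y_k)M^{-1}A$, where $Y_k=\sum_lE_lZ_l^{q(l,k)}$ and $(I-Y_k)M^{-1}\ge0$. It follows that $T_ke\le e$, and $T_k\ge0$ by (4.2).

The vectors $w=M^{-1}e$ and $F_l^{-1}e$ are positive, and $Z_lw=w-F_l^{-1}e$. So there is $\tau\in(0,1)$ with $Z_lw\le\tau w$ for all $l$. Every $Y$ in the closure of the bounded set $\{Y_k\}$ satisfies $Y\ge0$ and $Yw\le\tau w$, which makes $I-Y$ nonsingular. The closure of $\{T_k\}$ is therefore a compact family of nonexpansive consistent matrices. Theorem 3.2 proves (i).

In (ii), the bracket in (4.2) has a positive diagonal for each $q$ and tends to $M^{-1}N$ as $q\to\infty$. Hence $T_k\ge\delta I$ for some $\delta\in(0,1)$ and all $k$. The matrices $(T_k-\delta I)/(1-\delta)$ are nonnegative with row sums at most 1, and they and their limits are consistent. Apply Theorem 3.2 to them with $\omega_k=1-\delta$. ∎

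Part (ii) is the convergence statement of [16, Theorem 4.2] without irreducibility. Part (i) needs no condition on the diagonals.

## 5. Asynchronous multisplitting iterations

In an asynchronous method the individual operators need not be consistent. Lemma 2.1 shows that what matters is their average.

Consider an arbitrary norm, and let $T_1,\dots,T_p$ be nonexpansive operators that fix every point of $X^*$. Let $D\ge0$ be an integer. Call a sequence $l(k)\in\{1,\dots,p\}$ *regulated* if any $D+1$ consecutive terms include every index. For $0<\omega<1$ consider
$$x(k+1)=(1-\omega)x(k)+\omega\,\Phi_k\big(x(k),\dots,x(k-D)\big), \tag{5.1}$$
where each $\Phi_k$ is nonexpansive and $\Phi_k(x,\dots,x)=T_{l(k)}x$. Related convergence results are known for paracontractions in strictly convex norms [10], for a nonexpansive map in the infinity norm [17], and for stochastic matrices [2, 16].

**THEOREM 5.1.** *Let $l(k)$ be regulated. The iteration (5.1) converges to a point of $X^*$ for all initial vectors $x(0),\dots,x(-D)$ if and only if $\overline T=(T_1+\dots+T_p)/p$ is consistent.*

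*Proof.* Suppose that $\overline T$ is consistent. For $z\in X^*$, the numbers $\mu_k=\max_{0\le j\le D}\|x(k-j)-z\|$ are nonincreasing. For $j\ge k$ we have $\|x(j+1)-z\|\le(1-\omega)\|x(j)-z\|+\omega\mu_k$. Consequently,
$$\mu_k-\mu_{k+D}\ge(1-\omega)^D\big(\mu_k-\|x(k)-z\|\big),$$
so $\|x(k)-z\|$ converges. As in Theorem 2.4, all cluster points have the same distance $r$ from $X^*$ and a common projection vector $z$, and it suffices to exclude $r>0$.

By the Arzelà–Ascoli theorem and a diagonal argument, there are $k_\nu\to\infty$ such that, for each $j\ge0$,
$$x(k_\nu+j)\to\xi_j,\qquad\Phi_{k_\nu+j}\to\Psi_j,\qquad l(k_\nu+j)=l_j\ \text{ for large }\nu.$$
The sequence $l_j$ is regulated, $\Psi_j$ is nonexpansive, and $\Psi_j(x,\dots,x)=T_{l_j}x$. For $j\ge D$,
$$\xi_{j+1}=(1-\omega)\xi_j+\omega\zeta_j,\qquad\zeta_j:=\Psi_j(\xi_j,\dots,\xi_{j-D})\in z+rU.$$
If $r>0$, both $\xi_j$ and $\zeta_j$ therefore lie in $z+rF_{z,r}(\xi_{j+1})$. The faces $F_{z,r}(\xi_j)$ are nondecreasing, so they eventually equal one proper face $F$.

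Apply Lemma 2.1 to $\Psi_j$ for $D+1$ consecutive large values of $j$. For small $t$, every $T_l$ maps $C_t=z+trF$ into itself, and hence so does $\overline T$. By Brouwer's theorem, $C_t$ contains a point of $X^*$. This point is within $(1-t)r$ of a cluster point $\xi_j$, a contradiction.

Conversely, suppose that $\overline Tx=x\notin X^*$. Let $z$ be a projection vector of $x$, $r=\operatorname{dist}(x)$, and $F=F_{z,r}(x)$. Since $x$ is the mean of the points $T_lx\in z+rU$, all of them lie in $z+rF$. Lemma 2.1, with all arguments equal to $x$, gives one set $C_t$ such that every $\Phi_k$ maps $C_t^{D+1}$ into $C_t$. By part (i) of that lemma, this compact convex set is disjoint from $X^*$. An iteration started in $C_t$ remains there. ∎

Now let $A$ satisfy the assumption of section 4. Let $A=M_l-N_l$, $l=1,\dots,p$, be weak regular splittings, with weights $E_l$ as before. The asynchronous multisplitting iteration of [4, 16] is
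$$x(k+1)=(I-E_{l(k)})x(k)+E_{l(k)}M_{l(k)}^{-1}N_{l(k)}y(k),\qquad y_i(k)=x_i(k-d(k,i)). \tag{5.2}$$

**COROLLARY 5.2.** *Let $l(k)$ be regulated and $0\le d(k,i)\le D$. Whenever $(E_l)_{ii}=1$, suppose that $(M_l^{-1}N_l)_{ii}>0$ and that $d(k,i)=0$ for all $k$ with $l(k)=l$. Then (5.2) converges to a solution of $Ax=0$ for all initial vectors if and only if*
$$\ker\Big(\sum_{l=1}^pE_lM_l^{-1}A\Big)=\ker A. \tag{5.3}$$

*Proof.* Each $x_i(k+1)$ is a linear combination of components of $x(k),\dots,x(k-D)$, with nonnegative coefficients whose sum is at most 1. By hypothesis, the coefficient of $x_i(k)$ is at least some $\delta\in(0,1)$ independent of $i$ and $k$. Hence (5.2) has the form (5.1) in the infinity norm, with $\omega=1-\delta$ and $T_l=I-\omega^{-1}E_lM_l^{-1}A$. Consistency of $\overline T$ is exactly (5.3). ∎

Theorem 5.1 of [16] is the sufficiency statement in the case where $A$ is irreducible and $\sum_lE_lM_l^{-1}$ is nonsingular.

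## 6. Conclusions

The convergence theorem for pseudocontractions is the order-one case of a theorem for facial pseudocontractions. In any norm on $\mathbb R^n$, consistent averaged nonexpansive operators form a family of order at most $n$, so no contractivity has to be verified for them. For compact families of nonexpansive consistent operators, the relaxation parameters that guarantee convergence to a solution in all norms are exactly those satisfying $(\mathrm N_n)$, or $(\mathrm L_n)$ in the case of matrices. For parameters bounded away from zero, the matrix condition is also exact in each polyhedral norm and, with $n-1$ in place of $n$, for the weak regular splittings of each irreducible singular M-matrix. For the damped, regulated asynchronous iteration with bounded delays, convergence to a solution from all initial vectors is equivalent to consistency of the average operator.
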